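# Optimal Row-Dependent Relaxation Parameters for Linear Least Squares Problems with Random Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares problems, the GSOR, GSSOR and USSOR methods all have the Chebyshev factor as their optimal convergence factor. We show that for preconditioners $B^TWB$ this factor can be beaten by giving each row its own relaxation parameter, and we determine by how much. Assume that the range of the $m\times n$ matrix $B$ is uniformly distributed, that its rank is proportional to $m$, and that the weights are bounded, nondegenerate and independent of $B$. We give explicit parameters and an explicit number $\nu$ such that the relative error after $k$ steps is $\nu^k+o(1)$ as $m\to\infty$. No adaptive method that accesses $B$ only through the preconditioned solves does better. For unweighted problems, $\nu$ is strictly below the optimal USSOR factor whenever the limit law of the preconditioner weights has at least three points in its support. In an explicit family, $\nu$ stays below $1/\sqrt2$ while the factors of USSOR and of preconditioned conjugate gradients tend to $1$.

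*2020 Mathematics Subject Classification.* Primary 65F10; Secondary 65F20, 60B20.

*Keywords.* Optimal parameters, least squares problems, USSOR method, singular preconditioner, lower bounds.

## 1. Introduction

Let $B\in\mathbb R^{m\times n}$ have rank $r$, where $0<r<m$ and possibly $r<n$. Let $q\in\mathbb R^m$, and let $D$ be a *weight*, that is, a symmetric positive semi-definite matrix of order $m$. We study the problem
$$\min_{y\in\mathbb R^n}\ (q-By)^TD(q-By). \tag{1}$$
Ordinary least squares is the case $D=I$. The solutions of (1) are described by the augmented system
$$x=D(q-By),\qquad B^Tx=0. \tag{2}$$
We write $y_*$ for the solution of minimal norm and put $x_*=D(q-By_*)$.

A relaxation method for (2) uses, in each step, a product with $B$, a product with $B^T$ and a solve with a preconditioner $Q$. For $D=I$ and singular $Q$, Xu and Zhang [20] optimized the two parameters of the USSOR method, in the range $\omega_1<1$. They obtained the factor
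$$\nu_{\rm USSOR}=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}}, \tag{3}$$
where $\mu_{\min},\mu_{\max}$ are the extreme nonzero eigenvalues of $Q^\dagger B^TB$. The same factor is optimal for GSOR [2], for GSSOR [5] and for a three-parameter Uzawa method [13]. Moreover, the USSOR iterates lie in the Krylov spaces over which preconditioned conjugate gradients (PCG) minimizes the error; compare [11]. This raises two questions. Can a relaxation method gain anything from the variable $x$ in (2)? What is the best factor that any method can obtain from a given preconditioner?

We answer both questions for matrices with random range and preconditioners
$$Q=B^TWB,\qquad \mathcal N(Q)=\mathcal N(B),$$
where $W$ is a second weight. Such preconditioners arise from selecting or sketching rows, and from reusing a factorization after the weights in (1) have changed.

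For a weight $W$ of rank greater than $r$, define $\theta_W>0$ and $T_W$ by
$$T_W=W(W+\theta_WI)^{-1},\qquad \operatorname{tr}T_W=r. \tag{4}$$
Put
$$[W,D]=r-\operatorname{tr}(T_WT_D),\qquad \nu(W,D)=\left(1-\frac{[W,W]\,[D,D]}{[W,D]^2}\right)^{1/2}. \tag{5}$$
Thus $\nu(W,D)$ is the hyperbolic tangent of the distance between $T_W/\sqrt r$ and $T_D/\sqrt r$ in the Klein model of hyperbolic space.

Suppose that the range of $B$ is uniformly distributed, that the weights are regular in the sense of Definition 2.1, and that the weights and $q$ are independent of $B$. We measure the error by $\|B(y_k-y_*)\|/\|By_*\|$ and let $m\to\infty$.

* A stationary relaxation method with explicit parameters has error $\nu(W,D)^k+o(1)$ for each fixed $k$ (Theorem 3.4). For diagonal weights with a limit law and no outliers, its pseudo-spectral radius is at most $\nu+o(1)$ (Theorem 3.5).
* No method that accesses $B$ only through the maps $p\mapsto BQ^\dagger B^Tp$, and forms its iterates from the vectors $Q^\dagger B^Tp$, does better. The bound allows adaptive changes of $W$ and several solves per round, with at most $c\sqrt m$ solves in total (Theorem 4.4).
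* For $D=I$, the factor $\nu$ is strictly smaller than (3) if the limit law of $W$ has at least three points in its support (Theorem 5.1). The saving in iterations over both USSOR and PCG can be arbitrarily large (Example 5.2).

The error formula also holds for deterministic incoherent $B$ when the weights and the right-hand side are random (Theorem 3.6). We do not claim that our parameters give convergence for every pair $B,W$.

The closest earlier work is that of Lacotte and Pilanci [15]. They found the optimal limiting errors for one fixed Gaussian or orthogonal sketch, among methods that stay in the preconditioned Krylov space. Optimality for changing sketches was left open in [14, 15]. Our results concern general regular weights and a larger class of methods, and they show that leaving the Krylov space can pay.

Several ideas come from elsewhere. The passage from $W$ to $T_W$ is a Cayley transform, as in the Eyre–Milton scheme [9]. Alternating two trace-free operators, and conditioning on the vectors already computed, are the basis of orthogonal and vector approximate message passing [16, 19]. Optimality theorems for such iterations are known in statistical estimation when the oracle is a matrix product [4]. Our oracle is a linear solve, whose answers change the law of the unexplored part of the matrix. Lemma 4.2 computes this change exactly.

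Section 2 defines the method and Section 3 finds its convergence factor. Section 4 proves optimality, and Section 5 makes the comparison with USSOR and PCG.

## 2. The row relaxation method

Let $E$ be the range of $B$, let the columns of $O$ be an orthonormal basis of $E$, and put
$$P=OO^T,\qquad \rho=r/m,\qquad W_E=O^TWO.$$
The condition $\mathcal N(B^TWB)=\mathcal N(B)$ says that $W_E$ is positive definite. In that case
$$K_W:=B(B^TWB)^\dagger B^T=OW_E^{-1}O^T,$$
and $z=K_Wp$ is the unique vector of $E$ with $p-Wz\perp E$. In this section, $W$ and $D$ have rank greater than $r$, and $W_E$ and $D_E$ are positive definite.

Multiplying $W$ or $D$ by a positive number changes neither $y_*$ nor (5). We scale them so that $\theta_W=\theta_D=1$. The *row relaxation method* is
$$\begin{aligned}
x_{k+1/2}&=(I-\Omega)x_k+\Omega D(q-By_k),\\
y_{k+1}&=y_k+Q^\dagger B^Tx_{k+1/2},\\
x_{k+1}&=x_{k+1/2}-WB(y_{k+1}-y_k),
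\end{aligned} \tag{6}$$
with $Q=B^TWB$ and the parameters
$$\Omega=\omega(I+W)(I+D)^{-1},\qquad \omega=\frac{[W,W]}{[W,D]}. \tag{7}$$
For diagonal weights, row $i$ has the relaxation parameter $\omega(1+w_i)/(1+d_i)$. A step then costs one product with $B$, one with $B^T$, one solve with $Q$ and $O(m+n)$ further operations. The parameters depend on $B$ only through $r$, so no eigenvalue estimates are needed.

**Definition 2.1.** Let $0<\delta<1$. A weight $W$ is *$\delta$-regular* if $r\ge\delta m$, $\|W\|\le1/\delta$, and at least $r+\delta m$ eigenvalues of $W$ are at least $\delta$.

Regular weights may be singular. Regularity implies $\delta\le\rho\le1-\delta$.

We use the inner product $\langle X,X'\rangle=m^{-1}\operatorname{tr}(X^*X')$ and its norm $\|\cdot\|_\tau$. Define
$$Y=\frac{P-\rho I}{\sqrt{\rho(1-\rho)}},\qquad A_W=\frac{T_W-\rho I}{\sqrt{\rho(1-\rho)}},\qquad M_W=I+A_WY.$$
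The matrices $Y$ and $A_W$ have trace zero, and
$$Y^2=I+\kappa Y,\qquad \kappa=\frac{1-2\rho}{\sqrt{\rho(1-\rho)}}. \tag{8}$$
Also
$$[W,D]=\operatorname{tr}\big(T_W(I-T_D)\big)=m\rho(1-\rho)\big(1-\langle A_W,A_D\rangle\big)>0.$$
So, with $\alpha=1-\|A_W\|_\tau^2$, $\beta=1-\langle A_W,A_D\rangle$ and $\gamma=1-\|A_D\|_\tau^2$, we have
$$\omega=\alpha/\beta,\qquad \nu^2=1-\alpha\gamma/\beta^2 .$$
The Cauchy–Schwarz inequality gives $\beta^2\ge(1-\|A_W\|_\tau\|A_D\|_\tau)^2\ge\alpha\gamma$, hence $0\le\nu<1$. Expanding the squares gives, for all $\lambda\in\mathbb C$,
$$|\lambda-1+\omega|^2-\|(\lambda-1)A_W+\omega A_D\|_\tau^2=\alpha\,(|\lambda|^2-\nu^2). \tag{9}$$

**Lemma 2.2.** *The matrix $M_W$ is nonsingular and, for any scaling of $W$,*
$$K_W(W+\theta_WI)=\rho^{-1}PM_W^{-1}. \tag{10}$$
*In (6), $B^Tx_k=0$ for $k\ge1$. Put $e_k=\rho B(y_*-y_k)+(1-\rho)(x_*-x_k)$. Whenever $B^Tx_k=0$,*
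$$Pe_k=\rho B(y_*-y_k),\qquad e_{k+1}=He_k,\qquad H=I-\omega M_W^{-1}M_D. \tag{11}$$
*If $x_0=0$ and $y_0=0$, then $e_0=M_D^{-1}T_Dq$.*

*Proof.* For $z\in E$ and $v\in E^\perp$,
$$M_W\big(\rho z+(1-\rho)v\big)=T_Wz+(I-T_W)v=(W+\theta_WI)^{-1}(Wz+\theta_Wv). \tag{12}$$
The equation $Wz+\theta_Wv=p$ has the unique solution $z=K_Wp$, $v=(p-Wz)/\theta_W$. This proves nonsingularity and (10).

The last two lines of (6) give $B^Tx_{k+1}=(I-QQ^\dagger)B^Tx_{k+1/2}=0$. Suppose that $B^Tx_k=0$. By (12) for $D$,
$$D(q-By_k)-x_k=(I+D)M_De_k,$$
which includes the formula for $e_0$. The increments $z=B(y_{k+1}-y_k)\in E$ and $v=x_{k+1}-x_k\in E^\perp$ therefore satisfy $Wz+v=\omega(I+W)M_De_k$. Now (12) gives $M_W(e_k-e_{k+1})=\omega M_De_k$. □

The increments of $y_k$ are orthogonal to $\mathcal N(B)$. Hence, if the spectral radius of $H$ is less than one, (6) is semi-convergent, and $y_k\to y_*$ when $y_0=0$. The pseudo-spectral radius of (6), that is, the largest modulus of an eigenvalue other than $1$, is at most the spectral radius of $H$.

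## 3. The convergence factor

From now on $\delta$ is fixed, $m\to\infty$, and the data may depend on $m$. Unless stated otherwise, $E$ is uniformly distributed among the $r$-dimensional subspaces of $\mathbb R^m$, and the weights and $q$ are deterministic. Nothing is assumed about the nonzero singular values of $B$.

The symbol $o(1)$ denotes convergence to zero in probability. Since arbitrary sequences of data are allowed, this convergence is uniform in the data. Positive constants $c,C$ do not depend on $m$.

We first prove three lemmas.

**Lemma 3.1.** *Let $W,D$ be $\delta$-regular. Then $\delta^2\le\theta_W\le\delta^{-2}$, $[W,D]\ge cm$ and $\|A_W\|_\tau\le1-c$. With probability at least $1-2e^{-cm}$,*
$$W_E\succeq\eta I,\qquad \eta=\delta^3/144. \tag{13}$$
*When (13) holds, $\|M_W^{-1}\|\le C$.*

*Proof.* By (4),
$$(r+\delta m)\frac{\delta}{\delta+\theta_W}\le r\le \frac m{\delta\theta_W},$$
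which gives the bounds on $\theta_W$. It follows that $I-T_D\succeq cI$, so $[W,D]\ge cr$. Taking $D=W$ bounds $\|A_W\|_\tau$.

Represent $E$ as the range of a standard Gaussian $m\times r$ matrix $G$. Let $G_1$ be the part of $G$ in the spectral subspace of $W$ for $[\delta,\infty)$. Then $\lambda_{\min}(W_E)\ge\delta\,\sigma_{\min}(G_1)^2/\|G\|^2$. For a standard Gaussian $N\times r$ matrix, each of the bounds $\sigma_{\min}\ge\sqrt N-\sqrt r-t$ and $\sigma_{\max}\le\sqrt N+\sqrt r+t$ fails with probability at most $e^{-t^2/2}$ [8]. So $\sigma_{\min}(G_1)\ge\delta\sqrt m/4$ and $\|G\|\le3\sqrt m$ with the stated probability, which gives (13). The last claim follows from (12) and $\|K_W\|\le1/\eta$. □

The next lemma is a form of asymptotic freeness. We include a short proof by conditioning, as in [19].

**Lemma 3.2.** *Fix $l\ge0$. Let $X_1,\dots,X_l$ be deterministic real matrices with bounded norms and trace zero, and let $f,h$ be deterministic vectors with bounded norms. Then*
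$$h^TYX_lY\cdots X_1Yf=o(1).$$

*Proof.* Put $f_0=f$ and $f_{i+1}=X_{i+1}Yf_i$. Let $V_i=\operatorname{span}\{f_j,Pf_j:j\le i\}$, with $V_{-1}=\{0\}$. The vectors $Pf_0,\dots,Pf_{i-1}$ determine $V_{i-1}$ and $f_i$. Conditionally on them, $P$ acts on $V_{i-1}^\perp$ as a uniformly distributed projector of rank $r-O(1)$.

We show by induction that the projection of $f_i$ on $V_{i-1}$ is $o(1)$. This is trivial for $i=0$. Assume it for $i$, and let $g$ be the component of $f_i$ orthogonal to $V_{i-1}$. By rotational invariance,
$$Yg=o(1)\,g+s_i\xi_i,$$
where $s_i$ is bounded and $\xi_i$ is conditionally uniform on the unit sphere of $(V_{i-1}+\mathbb Rf_i)^\perp$. Thus
$$Yf_i=s_i\xi_i+o(1),\qquad V_i\subseteq V_{i-1}+\mathbb Rf_i+\mathbb R\xi_i.$$
The projection of $X_{i+1}\xi_i$ on $V_{i-1}+\mathbb Rf_i$ is $o(1)$, because that space has bounded dimension and is fixed by the conditioning. Also $\xi_i^TX_{i+1}\xi_i=o(1)$, because $\operatorname{tr}X_{i+1}=0$. This completes the induction. Finally, $h^TYf_l=s_lh^T\xi_l+o(1)=o(1)$. □

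Let $\mathcal H$ be the space of trace-free symmetric matrices with the inner product $\langle\cdot,\cdot\rangle$. Let
$$\mathcal F=\mathbb R\mathbf 1\oplus\mathcal H\oplus\mathcal H^{\otimes2}\oplus\cdots$$
be the full Fock space, with inner product $(\cdot,\cdot)$. The operators $\ell(X)\xi=X\otimes\xi$ satisfy
$$\ell(X)^*\ell(X')=\langle X,X'\rangle I. \tag{14}$$
Put $\widehat M_W=I+\ell(A_W)$. By Lemma 3.1, its inverse is given by a geometrically convergent Neumann series.

**Lemma 3.3.** *Let $F,F'$ be noncommutative polynomials, with bounded degrees and coefficients, in the matrices $M_W^{\pm1}$ for a bounded number of $\delta$-regular weights $W$. Obtain $\widehat F,\widehat F'$ by replacing each $M_W$ with $\widehat M_W$. For deterministic $f,h$ with bounded norms,*
$$(PFf)^T(PF'h)=\rho\,f^Th\;(\widehat F\mathbf 1,\widehat F'\mathbf 1)+o(1). \tag{15}$$

*Proof.* First take words $F=X_1Y\cdots X_iY$ and $F'=X_1'Y\cdots X_j'Y$, with letters of bounded norm in $\mathcal H$. Lemma 3.2 gives $(Ff)^TYF'h=o(1)$. It also gives $(Ff)^TF'h=o(1)$ if exactly one word is empty. If neither is empty, write $X_1X_1'=\langle X_1,X_1'\rangle I+X$ with $\operatorname{tr}X=0$. By (8),
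$$YX_1X_1'Y=\langle X_1,X_1'\rangle(I+\kappa Y)+YXY.$$
The terms containing $Y$ on the right contribute $o(1)$ to $(Ff)^TF'h$, again by Lemma 3.2. Induction gives
$$(Ff)^TF'h=f^Th\;(X_1\otimes\cdots\otimes X_i,\ X_1'\otimes\cdots\otimes X_j')+o(1). \tag{16}$$
Since $P=\rho I+\sqrt{\rho(1-\rho)}\,Y$, this proves (15) for polynomials without inverses.

For such a polynomial $F$,
$$M_W^{-1}Ff-\sum_{j<L}(-A_WY)^jFf=M_W^{-1}(-A_WY)^LFf.$$
By (16) and Lemma 3.1, for fixed $L$ the right side has norm at most $C(1-c)^L\|\widehat F\mathbf 1\|+o(1)$. The same bound holds in $\mathcal F$, without the $o(1)$. All factors $M_W^{\pm1}$ are bounded with probability tending to one. We can therefore replace the inverses in each monomial by truncated series, from right to left, with an arbitrarily small error on both sides of (15). □

In the following theorem the preconditioner may change from step to step.

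**Theorem 3.4.** *Let $E$ be uniformly distributed, let $k$ be fixed, and let $D,W_1,\dots,W_k$ be $\delta$-regular, with $Dq\ne0$. Run (6)–(7) from zero, using $W_j$ in step $j$. Then*
$$\frac{\|B(y_k-y_*)\|}{\|By_*\|}=\prod_{j=1}^k\nu(W_j,D)+o(1).$$

*Proof.* We claim that, for each weight $W$, the operator $\widehat H=I-\omega\widehat M_W^{-1}\widehat M_D$ satisfies
$$\widehat H^*\widehat H=\nu(W,D)^2I. \tag{17}$$
The computation is the one behind the action of ball automorphisms on Fock space [7].

Put $R=\widehat M_W^{-1}$, $X=A_W-\omega A_D$ and $N=(1-\omega)I+\ell(X)$, so that $\widehat H=RN$. The relation $\alpha=\omega\beta$ says that $1-\omega=\langle A_W,X\rangle$. By (14), this means $N=\widehat M_W^*\ell(X)$, that is, $R^*N=\ell(X)$. We also have
$$\alpha R^*R=R+R^*-I,$$
as one sees by multiplying by $\widehat M_W^*$ on the left and by $\widehat M_W$ on the right. Therefore
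$$\alpha\widehat H^*\widehat H=\ell(X)^*N+N^*\ell(X)-N^*N=\big(\|X\|_\tau^2-(1-\omega)^2\big)I.$$
By (9) with $\lambda=0$, the last expression is $\alpha\nu^2I$. This proves (17).

Scale $q$ so that $f=T_Dq$ is a unit vector. Lemma 2.2 gives $\rho B(y_*-y_k)=PH_k\cdots H_1M_D^{-1}f$. By Lemma 3.3 and (17), the squared norm of this vector is
$$\rho\,\|\widehat M_D^{-1}\mathbf 1\|^2\prod_{j\le k}\nu(W_j,D)^2+o(1).$$
Divide by the same formula for $k=0$, and note that $\|\widehat M_D^{-1}\mathbf 1\|\ge1$. □

To control all steps and all right-hand sides at once, we use the following condition.

**(L)** The weights $W,D$ are diagonal and $r/m\to\rho_0\in(0,1)$. The empirical law of the pairs $(w_i,d_i)$ converges to a compactly supported law $\mu$, and the largest distance of a pair from $\operatorname{supp}\mu$ tends to zero. Moreover, $\mu(w>0)>\rho_0$ and $\mu(d>0)>\rho_0$.

Under (L), the weights are $\delta$-regular for some $\delta$ and all large $m$. The numbers $\theta_W,\theta_D,\omega$ converge, and $\nu(W,D)$ has a limit $\nu_\infty<1$.

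**Theorem 3.5.** *Let $E$ be uniformly distributed and assume (L). For each $\varepsilon>0$ there is a constant $C$ such that, with probability tending to one,*
$$\|H^k\|\le C(\nu_\infty+\varepsilon)^k\qquad\text{for all }k\ge0.$$
*In particular, with probability tending to one, (6) is semi-convergent for every $q$ and has pseudo-spectral radius at most $\nu_\infty+\varepsilon$.*

*Proof.* A tuple of matrices *converges strongly* if the normalized trace and the norm of every $*$-polynomial converge to those of a tuple in a $C^*$-algebra with a faithful trace. We use three known results.

1. A strongly convergent deterministic tuple remains strongly convergent, almost surely, when a normalized GOE matrix is added to it [10].
2. A uniformly rotated projector is asymptotically free from bounded deterministic matrices with a limit law [6].
3. If $a,b$ are $*$-free and have trace zero, the spectral radius of $ab$ is $\|a\|_\tau\|b\|_\tau$ [12, Proposition 4.1].

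Apply the first result in dimension $m+r$ to $I_m\oplus0$, $A_W\oplus0$ and $A_D\oplus0$. The off-diagonal block $G$ of the GOE matrix has independent Gaussian entries, so we may take $E$ to be its range. With probability tending to one, the nonzero eigenvalues of $GG^T$ lie in a fixed compact subset of $(0,\infty)$. Then $P$ is a fixed continuous function of $GG^T$. Hence $(A_W,A_D,Y)$ converges strongly in probability to a triple $(a,b,\mathsf y)$. By the second result, $\mathsf y$ is free from $(a,b)$.

By the third result, $1+a\mathsf y$ is invertible. Put $h=1-\omega(1+a\mathsf y)^{-1}(1+b\mathsf y)$, with the limiting value of $\omega$. Then
$$(1+a\mathsf y)(\lambda-h)=(\lambda-1+\omega)+\big((\lambda-1)a+\omega b\big)\mathsf y.$$
By (9) and the third result, this element is invertible when $|\lambda|>\nu_\infty$. So $\|h^L\|<(\nu_\infty+\varepsilon)^L$ for some $L$.

Strong convergence extends to $M_W^{-1}=(M_W^TM_W)^{-1}M_W^T$ by polynomial approximation. Thus, with probability tending to one, $\|H\|$ is bounded and $\|H^L\|\le(\nu_\infty+\varepsilon)^L$. The theorem follows. □

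Rotational invariance is not essential for the error formula. The next result uses the principle that flat matrices generate freeness [1].

**Theorem 3.6.** *Let $B$ be deterministic, with $r/m\to\rho_0\in(0,1)$ and*
$$\max_{i,j}|(P-\rho I)_{ij}|\le m^{-1/2+o(1)}.$$
*Let $W,D$ be diagonal, with the pairs $(w_i,d_i)$ drawn independently from a fixed law on $[\delta,1/\delta]^2$. Let $q$ be an independent standard Gaussian vector. For each fixed $k$, the method (6)–(7), started from zero, has relative error $\nu(W,D)^k+o(1)$.*

*Proof.* Here $W_E,D_E\succeq\delta I$ always. So it suffices to replace Lemma 3.2 in the proofs of Lemma 3.3 and Theorem 3.4. It is needed only when the $X_i$ are trace-free polynomials in $T_W,T_D$, and $f,h$ are polynomials in $T_W,T_D$ applied to $q/\sqrt m$. For a matrix $N$ of bounded norm that is independent of $q$, we have $q^TNq/m=\operatorname{tr}N/m+o(1)$. It therefore remains to show that
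$$m^{-1}\operatorname{tr}(X_0YX_1Y\cdots X_lY)=o(1), \tag{18}$$
where the polynomial $X_0$ need not be trace-free.

Suppose first that $X_0$ is trace-free too. By the law of large numbers, each $X_i$ is within $o(1)$ in norm of a matrix $\operatorname{diag}(\varphi_i(w_j,d_j))$, where $\varphi_i$ is bounded and has mean zero. Make this replacement and expand the expected square of the trace as a sum over $2(l+1)$ indices. A term vanishes unless every index value occurs at least twice. There remain $O(m^{l+1})$ terms, each at most $m^{-(l+1)+o(1)}$ in modulus. This proves (18) in this case.

It remains to treat $X_0=I$. For $l=0$ the trace is zero. For $l\ge1$, cyclicity and (8) turn it into
$$\kappa\operatorname{tr}(X_1Y\cdots X_lY)+\operatorname{tr}(X_1Y\cdots YX_l).$$
The first term has just been treated. The second is zero if $l=1$, and otherwise is a shorter trace of the form in (18), with $X_0=X_lX_1$. Induction completes the proof. □

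## 4. Optimality of the parameters

We now compare (6) with a much larger class of methods.

**Definition 4.1.** An *admissible method* is given $m,r,D,q$ and works in rounds. In round $j$ it selects a $\delta$-regular weight $W_j$ with $\mathcal N(B^TW_jB)=\mathcal N(B)$, and one or more vectors $p\in\mathbb R^m$. For each $p$ it performs a *solve*
$$u=(B^TW_jB)^\dagger B^Tp,\qquad z=Bu.$$
The selections are arbitrary measurable functions of the vectors $z$ from earlier rounds and of random numbers independent of $B$. The iterate $y_k$ is any linear combination of the vectors $u$ from the first $k$ rounds. Its coefficients may depend on $B$ in any way.

With a zero starting vector, the class contains (6), USSOR and flexible PCG. It also covers every method whose iterates lie in the Krylov spaces generated by $Q^\dagger B^TDB$ and $Q^\dagger B^TDq$. Indeed, the choices $p_1=Dq$ and $p_{j+1}=Dz_j$ produce these spaces.

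The first lemma describes exactly what one solve reveals about $E$.

**Lemma 4.2.** *Let $Z\subset V$ be Euclidean spaces with $2\dim Z<r$. Let $W$ be a weight on $V$ of rank greater than $r$ that is positive definite on $Z$, and let $p\in V$. Suppose that $E$ has density $\varphi$ with respect to the invariant measure on*
$$\{E:\ Z\subset E\subset V,\ \dim E=r\}.$$
*Put $z=K_Wp$ and $v=p-Wz$. If $p\in WZ$, then $z$ is a constant vector in $Z$. Otherwise $z\notin Z$ and $v\ne0$ almost surely. In that case, conditionally on $z$, the space $E$ has density proportional to $\varphi(E)\det W_E$ with respect to the invariant measure on*
$$\{E:\ Z+\mathbb Rz\subset E\subset V\cap v^\perp,\ \dim E=r\}. \tag{19}$$

*Proof.* Orthogonal complements are taken in $V$. The assumptions imply $\det W_E>0$ for almost every $E$. The case $p\in WZ$ is then clear, so let $p\notin WZ$.

Since $\operatorname{rank}W>r$, we have $\dim(WE+\mathbb Rp)=r+1$ for some $E$, and hence for almost every $E$. Thus $v\ne0$. If $z\in Z$, then $v$ lies in the fixed space $(WZ+\mathbb Rp)\cap Z^\perp$, whose dimension is at most $r-\dim Z$. Almost surely this space meets $E^\perp$ only in zero. Thus $z\notin Z$.

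We work on the open set of full measure where these properties hold. The fibres of the map $E\mapsto z$ are its intersections with the sets (19). A tangent vector at $E$ is a linear map $X:E\to E^\perp$ that vanishes on $Z$, and the invariant metric is the Frobenius norm. Differentiating $(I-P)z=0$ and $P(p-Wz)=0$ gives
$$L\dot z=\Gamma X,\qquad L=I-P+PW,\qquad \Gamma X=Xz+X^Tv.$$
The matrix $L$ is block triangular on $E\oplus E^\perp$, and $\det L=\det W_E$.

Let $z'$ be the component of $z$ orthogonal to $Z$. The range of $\Gamma$ is $U=(Z+\mathbb R(z-v))^\perp$. Its nonzero singular values are
$$\|z'\|,\qquad \|v\|,\qquad (\|z'\|^2+\|v\|^2)^{1/2},$$
with multiplicities $\dim V-r-1$, $r-\dim Z-1$ and $1$. They are constant on each fibre.

The map $L^T=I-P+WP$ agrees with $W$ on $Z$ and sends $z-v$ to $Wz-v$. So its restriction to $U^\perp$ is also constant on each fibre. The image $L^TU^\perp$ is spanned by the gradients of the $\dim Z+1$ equations
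$$Wz-p\perp Z,\qquad z^T(Wz-p)=0,$$
which $z$ satisfies. These gradients are independent, since $L$ is nonsingular. The equations thus define a smooth manifold near $z$, with tangent space $L^{-1}U$. Hence $E\mapsto z$ is a submersion into this manifold.

Write $J$ for the product of the nonzero singular values of a linear map. By Jacobi's complementary minor identity, the normal Jacobian of the submersion is
$$J(\Gamma)\,J(L^{-1}|_U)=\frac{J(\Gamma)\,J(L^T|_{U^\perp})}{\det W_E}.$$
The numerator is constant on each fibre. The coarea formula now gives the stated conditional density. □

The next lemma shows that these determinant factors do not help the method.

**Lemma 4.3.** *For $\delta,\varepsilon>0$ there is $c>0$ such that the following holds for large $m$. Let $D,W,U_1,\dots,U_t$ be $\delta$-regular, with $t\le c\sqrt m$. Let $E$ have density proportional to $\Delta(E)=\prod_{i\le t}\det(U_i)_E$ with respect to the uniform law. Fix a vector $p_*$ and a subspace $\mathcal K$ with $\dim\mathcal K\le\sqrt m$. Then, with probability at least $1-e^{-cm}$,*
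$$\operatorname{dist}(K_Dp_*,K_W\mathcal K)^2\ge\big(\nu(W,D)^2-\varepsilon\big)\|K_Dp_*\|^2. \tag{20}$$

*Proof.* We may assume $p_*\ne0$. We use concentration on $SO(m)$ [17]: a function with Lipschitz constant $L$ in the Frobenius norm deviates from its median by more than $s$ with probability at most $Ce^{-cms^2/L^2}$.

*Step 1: the uniform law.* Put $R_W=\rho^{-1}PM_W^{-1}$. The Neumann series gives $(\widehat M_W^{-1}\mathbf 1,\widehat M_D^{-1}\mathbf 1)=1/\beta$. So, for unit vectors $f,h$, Lemma 3.3 yields
$$(R_Wh)^TR_Df=\frac{h^Tf}{\rho\beta}+o(1). \tag{21}$$
The same holds for the pairs $(W,W)$ and $(D,D)$, with $\alpha$ and $\gamma$ in place of $\beta$.

On the set where $W$ and $D$ satisfy (13), the left side of (21) is a $C$-Lipschitz function of $P$. Extend it to a $C$-Lipschitz function of all projectors. By (21), the median of the extension is within $o(1)$ of $h^Tf/(\rho\beta)$. Concentration and Lemma 3.1 now show that, for fixed $\varepsilon'>0$, the error in (21) exceeds $\varepsilon'$ with probability at most $e^{-c_1m}$.

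Let $f$ be the unit vector along $(D+\theta_DI)^{-1}p_*$, and put $\mathcal L=\mathbb Rf+(W+\theta_WI)^{-1}\mathcal K$. The unit sphere of $\mathcal L$ has a $1/4$-net with at most $9^{\sqrt m+1}$ points. By a union bound, outside an event of probability $e^{-c_2m}$, all three forms have error at most $2\varepsilon'$ on all pairs of unit vectors in $\mathcal L$. The numbers $\rho,\alpha,\beta,\gamma$ are bounded above and away from zero. So, for small $\varepsilon'$ and every unit $h\in\mathcal L$,
$$\frac{\big((R_Wh)^TR_Df\big)^2}{\|R_Wh\|^2\,\|R_Df\|^2}\le\frac{\alpha\gamma}{\beta^2}+\varepsilon=1-\nu^2+\varepsilon.$$
By (10), this implies (20).

*Step 2: the change of density.* Probabilities and expectations still refer to the uniform law. Put
$$\Psi(E)=\sum_{i\le t}\sum_{j\le r}\log\max\{\lambda_j((U_i)_E),\eta\}.$$
Then $\Delta\le e^\Psi$. By Lemma 3.1, equality holds with probability at least $3/4$. By the Hoffman–Wielandt inequality, $\Psi$ has Lipschitz constant at most $Ct\sqrt m$ as a function on $SO(m)$. If $\psi$ is its median, it follows that
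$$\mathbb E\Delta\ge\tfrac14e^{\psi},\qquad \mathbb E\Delta^2\le\mathbb Ee^{2\Psi}\le Ce^{2\psi+Ct^2}.$$
By the Cauchy–Schwarz inequality, the exceptional event of Step 1 has probability at most $Ce^{Ct^2-c_2m/2}$ under the density $\Delta/\mathbb E\Delta$. This is at most $e^{-cm}$ if $c$ is small and $t\le c\sqrt m$. □

**Theorem 4.4.** *For $\delta,\varepsilon>0$ there is $c>0$ such that the following holds for large $m$. Let $E$ be uniformly distributed, let $D$ be $\delta$-regular, and fix $q$. For every admissible method with at most $c\sqrt m$ solves in total, with probability at least $1-e^{-cm}$,*
$$\|B(y_k-y_*)\|^2\ \ge\ \|By_*\|^2\prod_{j=1}^k\max\{\nu(W_j,D)^2-\varepsilon,\,0\}\qquad\text{for all rounds }k.$$
*Consequently, for $Dq\ne0$, fixed $k$ and prescribed $\delta$-regular weights $W_1,\dots,W_k$, the least relative error of an admissible method is $\prod_j\nu(W_j,D)+o(1)$. It is attained by (6)–(7), with one solve per round.*

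*Proof.* Condition on the random numbers of the method. Suppose that $t$ solves have been made, and let $Z$ be the span of their vectors $z$. We claim that these solves determine a subspace $V$ of codimension at most $t$ with the following property. Given the solves, $E$ is distributed on $\{Z\subset E\subset V\}$ with density proportional to a product of at most $t$ factors $\det(U_i)_E$, where the $U_i$ are weights already used.

The claim is clear for $t=0$. A new solve depends only on the compression of its weight to $V$ and the projection of $p$ on $V$. This compression has rank greater than $r$, and it is positive definite on $Z$ by admissibility. Lemma 4.2 therefore gives the induction step.

Now consider the start of round $j$. Put $V'=V\cap Z^\perp$ and $E'=E\cap Z^\perp$, and let the columns of $Z_0$ be an orthonormal basis of $Z$. For $U$ equal to $D$, $W_j$ or one of the $U_i$, let $U'$ be the compression to $V'$ of
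$$U-UZ_0(Z_0^TUZ_0)^{-1}Z_0^TU.$$
Block elimination gives
$$\det U_E=\det(Z_0^TUZ_0)\,\det U'_{E'}.$$
It also shows that the component of $K_Up$ in $V'$ is $K'_{U'}p'$. Here $K'$ is formed with $E'$, and $p'$ is the projection on $V'$ of $p-UZ_0(Z_0^TUZ_0)^{-1}Z_0^Tp$. Both $U'$ and $p'$ are determined by the earlier rounds.

We have $0\preceq U'\preceq\delta^{-1}I$. Extended by zero, $U'$ differs from $U$ by a matrix of rank at most $5t$. So $U'$ is $\delta/2$-regular for the dimensions of $V'$ and $E'$.

Next we compare the factors. For every $\theta>0$, the difference $U(U+\theta I)^{-1}-U'(U'+\theta I)^{-1}$ has rank at most $5t$ and norm at most one. On $[\delta^2/4,4\delta^{-2}]$, the derivative of $\operatorname{tr}U(U+\theta I)^{-1}$ is at most a negative constant times $m$. Since $\dim E'=r-O(t)$, it follows that $\theta_{U'}-\theta_U=O(t/m)$, and that $T_{U'}-T_U$ has trace norm $O(t)$. By (5) and Lemma 3.1,
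$$\nu(W_j',D')^2=\nu(W_j,D)^2+O(t/m).$$

Let $Z_j$ be the span of the vectors $z$ after round $j$, so that $Z=Z_{j-1}$. Since $By_*=K_DDq$, its component in $V'$ has the form $K'_{D'}p_*'$, and the norm of this component is $\operatorname{dist}(By_*,Z_{j-1})$. Apply Lemma 4.3 in $V'$, with $\delta/2$ and $\varepsilon/2$, taking for $\mathcal K$ the span of the vectors $p'$ of this round. Apart from an event of exponentially small conditional probability,
$$\operatorname{dist}(By_*,Z_j)^2\ge\big(\nu(W_j,D)^2-\varepsilon\big)\operatorname{dist}(By_*,Z_{j-1})^2 .$$
There are at most $c\sqrt m$ rounds, and $By_k\in Z_k$. A union bound proves the inequality, after decreasing $c$. The final assertions follow from Theorem 3.4. □

## 5. Comparison with USSOR and PCG

In this section $D=I$, as in [20]. Then $T_D=\rho I$, and (5) and (7) become
$$\nu^2=\|A_W\|_\tau^2=\frac{m^{-1}\operatorname{tr}(T_W-\rho I)^2}{\rho(1-\rho)},\qquad \omega=1-\nu^2. \tag{22}$$
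Thus $\nu$ is governed by the variance of numbers in $[0,1]$, whereas (3) is governed by two extreme eigenvalues.

**Theorem 5.1.** *Let $E$ be uniformly distributed, let $D=I$, and assume (L). Suppose that the limit law $\mu$ of the $w_i$ has at least three points in its support. Then there is a number $\nu_0>\nu_\infty$ such that $\nu_{\rm USSOR}\ge\nu_0-o(1)$.*

*Proof.* Write $\rho$ for $\rho_0$. The empirical eigenvalue law of $W_E$ converges to a law $\sigma$, the dilation by $\rho$ of the free convolution power $\mu^{\boxplus1/\rho}$ [6, 18]. Let $[\lambda_-,\lambda_+]$ be the convex hull of its support. Lemma 3.1 gives $\lambda_->0$, and $\lambda_-<\lambda_+$ because $\mu$ has positive variance. The nonzero eigenvalues of $Q^\dagger B^TB$ are those of $W_E^{-1}$. Hence $\nu_{\rm USSOR}\ge\nu_0-o(1)$, where
$$\nu_0=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}.$$

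Let $G(x)=\int(x-\lambda)^{-1}d\sigma(\lambda)$ and $\theta(x)=-(1-\rho)/(\rho G(x))$. The function $\theta$ is holomorphic and nonzero outside $[\lambda_-,\lambda_+]$. Subordination for free convolution powers [3] states, in this notation, that for $\operatorname{Im}x>0$ we have $\operatorname{Im}(x-\theta(x))>0$ and
$$\int\frac{d\mu(w)}{w-x+\theta(x)}=\frac{1-\rho}{\theta(x)}. \tag{23}$$
Put $c_x(w)=\theta(x)/(w-x+\theta(x))$. By (23), its mean is $1-\rho$. The imaginary part of (23) gives
$$\int|c_x|^2d\mu=(1-\rho)\,\frac{-\operatorname{Im}\theta(x)}{\operatorname{Im}x-\operatorname{Im}\theta(x)}<1-\rho.$$
Therefore $a_x=(1-\rho-c_x)/\sqrt{\rho(1-\rho)}$ lies in the unit ball of $L^2(\mu)$. By conjugation, the same holds for $\operatorname{Im}x<0$.

Let $x_0\notin[\lambda_-,\lambda_+]$ be real. The bound just proved shows that $x_0-\theta(x_0)$ is not an atom of $\mu$. So $a_x\to a_{x_0}$ almost everywhere as $x\to x_0$. By Fatou's lemma $\|a_{x_0}\|\le1$, and the convergence is also weak. By Morera's theorem, $x\mapsto a_x$ is holomorphic on $\mathbb C\setminus[\lambda_-,\lambda_+]$. It vanishes at infinity, because $\theta(x)/x\to-(1-\rho)/\rho$.

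At $x=0$ we have $\theta(0)>0$, and $1-c_0(w)=w/(w+\theta(0))$ has mean $\rho$. Comparison with (4) and (22) gives $\|a_0\|=\nu_\infty$.

Let $x(\zeta)$ map the unit disc conformally onto the complement of $[\lambda_-,\lambda_+]$ in the Riemann sphere, with $x(0)=\infty$. The preimage of $0$ has modulus $\nu_0$. The Schwarz lemma gives $\nu_\infty\le\nu_0$.

If equality held, the Hilbert space valued function $a_{x(\zeta)}/\zeta$ would attain its maximal norm inside the disc, and so would be constant. All the $c_x$ would then lie in a space of dimension two. But $x-\theta(x)$ is not constant, and by Cauchy's determinant three functions $1/(w-\xi)$ with distinct nonreal $\xi$ are independent on any three points of $\operatorname{supp}\mu$. This contradiction shows that $\nu_\infty<\nu_0$. □

**Example 5.2.** Let $B$ be any matrix of rank $r$. Let $W=S^TS$, where $S\in\mathbb R^{s\times m}$ and $q$ are independent and standard Gaussian. Suppose that $r/m$ and $r/s$ converge to limits in $(0,1)$. The law of $(W,q)$ is rotationally invariant, so we may regard $E$ as uniformly distributed. Also $W/m$ is $\delta$-regular for some $\delta$, with probability tending to one. Thus Theorems 3.4 and 4.4 apply, conditionally on $W$ and $q$.

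The extreme eigenvalues of $W_E$ are asymptotic to $(\sqrt s\pm\sqrt r)^2$, so $\nu_{\rm USSOR}=\sqrt{r/s}+o(1)$. By [15, Theorem 2], the limiting error of the best Krylov method, and hence of PCG, is $(r/s)^{k/2}$.

To compute $\nu$, put $N(\theta)=\operatorname{tr}W(W+\theta I)^{-1}$. The Marchenko–Pastur equation reads, to leading order,
$$\theta=\frac{(m-N)(s-N)}{N}.$$
Since $[W,W]=-\theta_WN'(\theta_W)$ and $N(\theta_W)=r$, we obtain
$$[W,W]\sim\left(\frac1r+\frac1{m-r}+\frac1{s-r}\right)^{-1},\qquad \nu^2=\frac{r(m-r)}{ms-r^2}+o(1).$$
This is strictly less than $r/s$ in the limit. For $s=m$ it gives
$$\nu^2=\frac{\rho}{1+\rho}+o(1),\qquad \nu_{\rm USSOR}^2=\rho+o(1).$$
So $\nu$ stays below $1/\sqrt2$, while the factors of USSOR and PCG tend to one as $\rho\to1$.

The same values hold for uniformly distributed $E$ and the diagonal weight formed from the eigenvalues of $W$. In that case the three methods have the same cost per step, up to $O(m+n)$ operations. Table 1 lists the limiting factors and the least $k$ for which their $k$-th power is at most $10^{-6}$. The entries are evaluated from the formulas above and are not results of numerical experiments.

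**Table 1.** Limiting factors in Example 5.2 with $s=m$.

| $r/m$ | USSOR and PCG | $k$ | Row relaxation | $k$ |
|---|---|---|---|---|
| 0.50 | 0.7071 | 40 | 0.5774 | 26 |
| 0.90 | 0.9487 | 263 | 0.6882 | 37 |
| 0.99 | 0.9950 | 2750 | 0.7053 | 40 |

This does not conflict with the minimizing property of PCG. In (6), the matrices $\Omega$ and $W$ act on vectors of $\mathbb R^m$ between the products with $B$ and $B^T$, so the iterates leave the preconditioned Krylov space.
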